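# Spiked Random Networks with Triggers and Clearing Approximate Lipschitz Functions within a Factor Two of the Cramér–Rao Bound

Claude

*Autonomous unpublished manuscript*

**Abstract—** The random neural network (GNN) is a universal approximator, but its approximation theorems concern mean values and leave open how much noise the network adds. We study this question for the GNN with two standard extensions that preserve its product form, triggered firing and clearing of the potential. Each variable in $[0,1]$ is supplied as one Poisson spike train, and the result is read by counting output spikes in the stationary regime. We prove that every Lipschitz map, in any dimension, is approximated to any accuracy by a finite feedforward network whose variance is at most $2+\varepsilon$ times the worst-case Cramér–Rao bound for an ideal observer of the inputs. No smaller universal factor is possible, even with feedback. In the limit of weakly modulated rates the factor disappears, and the attainable maps are exactly the Euclidean 1-Lipschitz maps. Without triggers, the factor can be as large as the number of inputs.

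**Index Terms—** Cramér–Rao bound, function approximation, G-networks, random neural networks, spiked neural networks.

## I. INTRODUCTION

An approximation theorem for an analog neural network says that a number computed by the network is close to the desired value. In a spiked network that number is never available. It has to be estimated from random spikes, and every neuron on the way contributes its own randomness. A more accurate approximation needs more neurons, so one may fear that what is gained in accuracy is lost in noise. A theory of approximation by spiked networks should therefore say how noisy an accurate network must be.

The random neural network of Gelenbe [2], or GNN, is well suited to this question because its stationary distribution is known exactly. Gelenbe, Mao and Li [1] proved that its bipolar and clamped versions approximate every continuous function on $[0,1]^s$. Later work limited the number of layers [3] and produced practical approximators; see the survey [4]. These results concern mean values. The construction of [1] builds a polynomial term by term, with fresh input trains for every term and with coefficients that are not bounded as the error decreases. It gives no control of the noise.

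There is a natural benchmark. Suppose that an ideal observer sees $s$ Poisson trains of rates $x_1,\dots,x_s$ for a time $T$, and forms an unbiased estimate of $g(x)$. By the Cramér–Rao inequality, the variance for the worst input and direction is at least $B(g)/T$, where $B(g)$ is the constant (5) below. Networks of noiseless analog units can reach bounds of this kind in some estimation problems [11]. We ask how close a network can come for an arbitrary function when all its units are random.

We use the GNN with two extensions from the theory of G-networks [10]. The first is the *trigger*, a spike that makes an excited neuron fire at once [5], [6]. The second is *clearing*, a spike that sets a potential to zero. It is the limiting case of batch removal [7], and is also called a catastrophe [8]. Our results are the following.

- Every Lipschitz map on $[0,1]^s$ is approximated within $\varepsilon$ by a feedforward network with variance at most $(2B(g)+\varepsilon)/T$. The factor 2 does not depend on the accuracy, the dimension or the function, and it is the best such constant (Theorem 4).
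- For weakly modulated rates, the limiting input–output maps are exactly those that do not increase Euclidean distances (Theorem 3).
- The least noise of a nonconstant Boolean function is the same for all such functions, whatever their number of variables (Corollary 1).
- Networks without triggers, including the original GNN, lose a factor of at least $s$ on a simple example, at every size and with any feedback (Theorem 5).

All these statements concern spike counts in the stationary regime. Our networks use large background firing rates, and we do not bound the time they need to become stationary.

The proof starts from the observation that a nearly saturated neuron, driven by triggers and cleared very rarely, projects a vector of rate modulations onto a half-space. A projection discards information, but many slowly turning projections can fold space with almost no loss. Folds in turn suffice to approximate every 1-Lipschitz map.

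Several ingredients come from elsewhere. Steering a vector by closely spaced projections is familiar in quantum measurement [12]. Linear interpolation of squared distances appears in [13], and Brehm [14] extended finite contractions to piecewise isometries. Anil, Lucas and Grosse [15] introduced sorting units for Lipschitz approximation by deterministic networks, and [16] proves universality of scalar 1-Lipschitz residual networks. We prove the vector-valued statement that we need, without claiming priority for it. Theorem 2 is a direct application of the monotonicity of Hellinger integrals (see, e.g., [17]). Our main contribution is to attain these limits with finite networks of ordinary integer-potential neurons.

Section II describes the model and derives the lower bound. Section III contains the constructions and the main theorems. Section IV concludes.

## II. THE GNN WITH TRIGGERS AND CLEARING

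The network has $n$ neurons with potentials $k_i\in\{0,1,2,\dots\}$, and finitely many output lines. Spikes come from three kinds of *sources*:

- $s$ independent Poisson input trains, of rates $x_1,\dots,x_s$;
- finitely many independent Poisson background trains, of constant rates;
- the neurons. While $k_i>0$, neuron $i$ fires at rate $r_i\ge0$, and each firing lowers $k_i$ by one.

Each spike then takes one of the following actions, chosen independently with probabilities that depend only on its source.

- *Excite $i$:* raise $k_i$ by one.
- *Inhibit $i$:* lower $k_i$ by one if it is positive.
- *Trigger $i\to j$:* if $k_i>0$, lower $k_i$ by one and raise $k_j$ by one.
- *Clear $i$:* set $k_i=0$.
- Leave on a given output line, or vanish.

No parameter depends on $x$. Each variable has only one input train, which all the neurons must share.

For $q\in[0,1)^n$, give neuron $i$ the source rate $r_iq_i$. Let $\lambda_i^-$ be the total rate of inhibiting and triggering spikes addressed to $i$, and $\rho_i$ the total rate of clearing spikes. Let $\lambda_i^+$ be the total rate of exciting spikes plus, for every $j$, $q_j$ times the rate of the triggers $j\to i$. Let $y_l$ be the total rate sent to output line $l$. The flow equations are

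$$\lambda_i^+=(r_i+\lambda_i^-)\,q_i+\rho_i\frac{q_i}{1-q_i},\qquad i=1,\dots,n. \tag{1}$$

Without triggers and clearing these are the equations of the original GNN.

The network is *stable* on a set $X$ if (1) has exactly one solution in $[0,1)^n$ for each $x\in X$. It is *feedforward* if the neurons can be ordered so that spikes act only on later neurons and triggers move potential only to later neurons.

The next result is known; see [5]–[8] and the general treatment in [9]. We include the short verification.

**Theorem 1:** In a stable network,

$$\Pi(k)=\prod_{i=1}^n(1-q_i)q_i^{k_i} \tag{2}$$

is a stationary distribution. In this stationary regime the output trains are independent Poisson processes of rates $y_l$.

*Proof:* Let $\Pi_i$ be the restriction of the measure $\Pi$ to $\{k_i=0\}$. Lowering $k_i$ carries $\Pi-\Pi_i$ to $q_i\Pi$. Raising $k_i$ carries $\Pi$ to $(\Pi-\Pi_i)/q_i$ when $q_i>0$. Clearing carries $\Pi$ to $\Pi_i/(1-q_i)$. By the first of these facts, every stream of spikes, including those from neurons, acts on its rate times $\Pi$. The net probability flow is therefore a multiple of $\Pi$ plus

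$$\sum_{i:\,q_i>0}\Big(r_i+\lambda_i^-+\frac{\rho_i}{1-q_i}-\frac{\lambda_i^+}{q_i}\Big)\Pi_i .$$

(If $q_i=0$, then $\lambda_i^+=0$ and $\Pi_i=\Pi$.) The sum vanishes by (1). The net flow has total mass zero, so the multiple of $\Pi$ vanishes too.

The transitions that emit a spike on line $l$ produce the inflow $y_l\Pi$. In the time-reversed process they therefore occur at rate $y_l$ in every state. No transition emits two output spikes, so the output trains are independent and Poisson, as in [18]. ∎

### A. Read-Out and Noise

We wish to approximate a map $g:X\to\mathbb R^t$, where $X\subset[0,1]^s$. Throughout, $|\cdot|$ is the Euclidean norm.

A *read-out* consists of disjoint sets $S_1,\dots,S_t$ of output lines, real weights $w_l$ and real constants $\kappa_j$. If $N_l(T)$ spikes appear on line $l$ in time $T$, the estimate of $g_j(x)$ is

$$\kappa_j+\frac1T\sum_{l\in S_j}w_lN_l(T). \tag{3}$$

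This allows a clamping constant and a bipolar difference, as in [1], but applies them to spike counts in place of average potentials. By Theorem 1 the $t$ estimates are independent, with means $f_j(x)$ and variances $v_j(x)/T$, where

$$f_j(x)=\kappa_j+\sum_{l\in S_j}w_ly_l(x),\qquad v_j(x)=\sum_{l\in S_j}w_l^2y_l(x). \tag{4}$$

The *error* is $\sup_X|f-g|$, and the *noise* is $\max_j\sup_X v_j$.

The *least noise* $v(g)$ is the infimum of the numbers $v$ such that stable networks of noise at most $v$ achieve arbitrarily small error. It is infinite if there is no such $v$. Networks of every size, with any feedback, are admitted.

Write $\sqrt x=(\sqrt{x_1},\dots,\sqrt{x_s})$ and define

$$B(g)=\sup_{x\ne z\in X}\frac{|g(z)-g(x)|^2}{4\,|\sqrt z-\sqrt x|^2}. \tag{5}$$

This is finite for every Lipschitz $g$. For a continuously differentiable $g$ on the cube, it is the supremum over $x$ of the largest eigenvalue of $g'(x)\,\mathrm{diag}(x)\,g'(x)^{\top}$. That matrix, divided by $T$, is the Cramér–Rao bound for estimating $g(x)$ from the input trains.

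For $a,b\ge0$ let $d(a\|b)=a\log(a/b)-a+b$, with $d(0\|b)=b$ and $d(a\|0)=\infty$ for $a>0$. For vectors put $D(z\|x)=\sum_i d(z_i\|x_i)$.

**Theorem 2:** If a network is stable at the inputs $x$ and $z$, then

$$D\big(y(z)\,\|\,y(x)\big)\le D(z\|x). \tag{6}$$

If $D(z\|x)<\infty$, every read-out of noise at most $v$ satisfies

$$|f(z)-f(x)|^2\le2v\,D(z\|x). \tag{7}$$

In particular, when $v(g)<\infty$, (7) holds with $g$ and $v(g)$ in place of $f$ and $v$.

*Proof:* For $0<\alpha<1$, the Hellinger integral $\int dP^\alpha dQ^{1-\alpha}$ is multiplicative over independent observations. It cannot decrease when the same random transformation is applied to $P$ and $Q$. For Poisson trains of rates $x$ and $z$ on $[0,T]$ it equals $\exp(-T\Gamma_\alpha(x,z))$, where

$$\Gamma_\alpha(x,z)=\sum_i\big[\alpha x_i+(1-\alpha)z_i-x_i^\alpha z_i^{1-\alpha}\big].$$

For the two distributions (2) it is a number $A>0$, because both give positive mass to $k=0$.

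The outputs are obtained from the initial state and the input trains by a random rule that does not involve the input rates. Hence

$$e^{-T\Gamma_\alpha(y(x),y(z))}\ge A\,e^{-T\Gamma_\alpha(x,z)} .$$

Letting $T\to\infty$ gives $\Gamma_\alpha(y(x),y(z))\le\Gamma_\alpha(x,z)$. Dividing by $\alpha$ and letting $\alpha\to0$ gives (6).

By Taylor's formula and Jensen's inequality,

$$d(a\|b)=(a-b)^2\int_0^1\frac{(1-\tau)\,d\tau}{b+\tau(a-b)}\ge\frac{(a-b)^2}{2(a+2b)/3}.$$

Put $\mu_l=(y_l(z)+2y_l(x))/3$ and omit the lines with $\mu_l=0$. Then $\sum_{l\in S_j}w_l^2\mu_l\le v$, and the Cauchy–Schwarz inequality gives

$$(f_j(z)-f_j(x))^2\le v\sum_{l\in S_j}\frac{(y_l(z)-y_l(x))^2}{\mu_l}\le2v\sum_{l\in S_j}d\big(y_l(z)\|y_l(x)\big).$$

Summing over $j$ and using (6) gives (7). The last assertion follows by taking limits. ∎

The proof uses only three properties: the outputs are independent Poisson trains, the transition rule does not depend on $x$, and the stationary laws are not mutually singular. The bound therefore applies to any other neuron model with these properties.

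## III. FEEDFORWARD NETWORKS FOR APPROXIMATION WITH BOUNDED NOISE

Inside the network we represent a vector $u\in\mathbb R^m$ by $m$ lines of rates

$$c+\sqrt c\,u_j,\qquad j=1,\dots,m, \tag{8}$$

where $c$ is large. The estimate of $u_j$ from such a line has variance close to $1/T$. Streams are merged by a *relay*, which is a neuron of firing rate $2c$ that receives only excitation. By (1), a relay passes on unchanged any total rate below $2c$.

We shall twice use the following form of (1). Let a neuron have $\lambda^+=a>0$, $r+\lambda^-=b>0$ and clearing rate $\rho>0$. Then (1) has exactly one root $q\in(0,1)$, and $\theta=\sqrt c\,(1-q)$ is the positive solution of

$$\frac bc\,\theta-\frac\rho\theta=\frac{b-a-\rho}{\sqrt c}. \tag{9}$$

A map is *nonexpansive* if it is 1-Lipschitz for the Euclidean norms. The following nonexpansive maps are called *elementary*:

- translations;
- permuting coordinates, deleting a coordinate, or appending a zero coordinate;
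- the *gates*

$$u\mapsto u-\frac{(\langle\varphi,u\rangle-\beta)_+}{\|\varphi\|_1}\,\varphi,\qquad 0\ne\varphi\in[0,1]^m,\quad\beta\in\mathbb R. \tag{10}$$

A gate moves $u$ the fraction $|\varphi|^2/\|\varphi\|_1\le1$ of the way to its projection on the half-space $\{\langle\varphi,u\rangle\le\beta\}$. This is why it is nonexpansive.

**Lemma 1:** Let $F$ be a finite composition of elementary maps. There are feedforward networks, with a number of neurons independent of $c$, that turn the rates $c+\sqrt c\,u$ into the rates $c+\sqrt c\,F_c(u)$. On every compact set of vectors $u$, they are stable for large $c$ and $F_c\to F$ uniformly.

*Proof:* These properties are preserved by connecting networks in series, so we may assume that $F$ is elementary.

A zero coordinate is a background train of rate $c$, and a coordinate is deleted by letting its spikes vanish. To add $\beta>0$ to a coordinate, merge its line with a background train of rate $\beta\sqrt c$. To subtract $\beta$, let each of its spikes vanish with probability $\beta/\sqrt c$.

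For a gate, take relays $1,\dots,m$ and one more neuron, numbered $0$, connected as follows.

- Neuron $0$ has $r_0=0$. Background trains excite it at rate $a=\|\varphi\|_1c+\beta\sqrt c$ and clear it at rate $\rho=1/c$.
- A spike on line $j$ acts as a trigger $0\to j$ with probability $\varphi_j$. Otherwise it excites relay $j$.

The total trigger rate is $b=\|\varphi\|_1c+\sqrt c\,\langle\varphi,u\rangle$. Solving the quadratic equation (9) shows that

$$\theta\to(\langle\varphi,u\rangle-\beta)_+/\|\varphi\|_1$$

uniformly on compact sets. Relay $j$ emits at the rate

$$(c+\sqrt c\,u_j)\Big(1-\frac{\varphi_j\theta}{\sqrt c}\Big)=c+\sqrt c\,(u_j-\varphi_j\theta)+O(1),$$

which proves the lemma. ∎

Let $\mathcal R$ be the class of locally uniform limits of finite compositions of elementary maps. Its members are nonexpansive, and it is closed under composition and under locally uniform limits.

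The next two lemmas use a simple fact. If a vector on a line in the plane is projected successively onto $M$ lines, each turned by $\alpha/M$ from the previous one, then it is rotated by $\alpha$ and multiplied by

$$\cos^M(\alpha/M)=1-O(1/M). \tag{11}$$

**Lemma 2:** The projection onto any closed half-space or affine hyperplane of $\mathbb R^m$ belongs to $\mathcal R$.

*Proof:* Let the half-space be $\{\langle\nu,u\rangle\le\beta\}$, with $|\nu|=1$.

Suppose first that $\nu$ has nonnegative entries. The iterates of the gate with $\varphi=\nu$ converge to the projection onto the half-space. If we first translate by a large multiple of $\nu$, we obtain the projection onto the bounding hyperplane on any given compact set.

To deal with signs, we use the encoding $Eu=(u,-u)/\sqrt2\in\mathbb R^{2m}$. Pair each coordinate with a new zero coordinate. In the plane of each pair, project onto the lines spanned by $(\cos\alpha,-\sin\alpha)$, as $\alpha$ runs in small steps from $0$ to $\pi/4$. Their normals $(\sin\alpha,\cos\alpha)$ are nonnegative, so (11) gives $E\in\mathcal R$. Running through the angles in reverse and deleting the extra coordinates gives a member of $\mathcal R$ that takes $Eu$ to $u$. The projection $EE^\top$ onto the range of $E$ is also in $\mathcal R$, since in each plane it has the normal $(1,1)$.

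Now let $\nu$ be arbitrary, with positive and negative parts $\nu_+$ and $\nu_-$, and put $\varphi=(\nu_+,\nu_-)$. Then $E^\top\varphi=\nu/\sqrt2$. Apply $E$, then the gate with parameters $\varphi$ and $\beta/\sqrt2$, then $EE^\top$, and decode. The result is

$$u\mapsto u-\frac{(\langle\nu,u\rangle-\beta)_+}{2\|\nu\|_1}\,\nu. \tag{12}$$

The iterates of (12) converge to the projection onto the half-space. Projecting onto two opposite half-spaces in turn gives the projection onto their common boundary. ∎

A *fold* is a map that reflects one side of a hyperplane onto the other side, and leaves the other side fixed.

**Lemma 3:** All folds and all reflections in hyperplanes belong to $\mathcal R$.

*Proof:* Let $\sigma$ be the signed distance to the hyperplane, positive on the side to be moved. Append a coordinate $\tau=0$. Project successively onto the half-spaces

$$H_\alpha=\{\tau\cos\alpha\ge\sigma\sin\alpha\},\qquad\alpha=\frac\pi M,\ \frac{2\pi}M,\ \dots,\ \pi,$$

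where $M\ge3$. Only $\sigma$ and $\tau$ change. In their plane, $H_\alpha$ consists of the polar angles in $[\alpha,\alpha+\pi]$.

A point $(\sigma,0)$ with $\sigma\le0$ lies in every $H_\alpha$ and does not move. A point with $\sigma>0$ is carried along by the boundary and ends at $(-\sigma\cos^M(\pi/M),0)$. Deleting $\tau$ and letting $M\to\infty$ gives the fold. Projecting onto the boundaries of the $H_\alpha$ instead gives the reflection. ∎

The next lemma shows that folds can shorten the edges of a simplex in any prescribed way.

**Lemma 4:** Let $p_1,\dots,p_N$ and $p_1',\dots,p_N'$ be two affinely independent families in $\mathbb R^m$, with $|p_i'-p_j'|\le|p_i-p_j|$ for all $i,j$. Then a finite composition of folds and reflections takes every $p_i$ to $p_i'$.

*Proof:* A symmetric array $(\Delta_{ij})$ with zero diagonal consists of the squared distances of an affinely independent family exactly when the Gram matrix

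$$\big((\Delta_{1i}+\Delta_{1j}-\Delta_{ij})/2\big)_{2\le i,j\le N} \tag{13}$$

is positive definite. Such arrays form an open convex set, and each is realized in $\mathbb R^m$ because $N-1\le m$.

Divide the segment between the arrays of the two families into equal pieces. Traverse each piece by changing one distance at a time. If the pieces are short enough, all the arrays visited lie in the open set. Each step that changes anything lowers a single distance.

Consider a step that lowers the distance between points $i$ and $j$ of the current family. The distances among the points other than $i$ do not change. The new array can therefore be realized by keeping these points and replacing the current $p_i$ by some point $p$.

Fold along the perpendicular bisector of $p_i$ and $p$, moving the side that contains $p_i$. This takes $p_i$ to $p$. Each point other than $i$ and $j$ is equidistant from $p_i$ and $p$, so it lies on the bisector and stays fixed. Point $j$ is closer to $p$ than to $p_i$, so it lies on the fixed side. Thus one fold performs the step.

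After all the steps, the family is congruent to $(p_i')$. For $i=1,\dots,N$ in turn, reflect in the bisector of the current point $i$ and $p_i'$, unless these coincide. By congruence, the points already matched lie on this bisector and remain matched. ∎

**Lemma 5:** Let $K\subset\mathbb R^s$ be compact and let $h:K\to\mathbb R^t$ be nonexpansive. Then $h$ is a uniform limit on $K$ of finite compositions of elementary maps.

*Proof:* Fix $0<\varepsilon<1$. Let $u_1,\dots,u_N$ be a maximal subset of $K$ with mutual distances at least $\varepsilon$. Choose a unit vector $e\in\mathbb R^s$ for which the numbers $a_i=\langle e,u_i\rangle$ are distinct, and number the points so that $a_1<\dots<a_N$. Append zeros so as to work in dimension $m=s+t+N$.

We first make the points affinely independent. Fix a small angle $\alpha>0$. For $k=1,\dots,N-1$ in turn, let $\sigma$ be the $e$-coordinate measured from the current position of point $k$, and let $\tau_k$ be an appended coordinate not yet used. In the $(\sigma,\tau_k)$ plane, fold along the line at angle $\alpha/2$, moving the side that contains the positive $\sigma$-axis. This fixes $(\sigma,0)$ for $\sigma\le0$, and takes it to $(\sigma\cos\alpha,\sigma\sin\alpha)$ for $\sigma>0$.

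The resulting points $p_i$ have the coordinates

$$\tau_k(p_i)=\sin\alpha\,\cos^{k-1}\alpha\;(a_i-a_k)_+ . \tag{14}$$

This triangular pattern shows that they are affinely independent. Each fold moves a point by at most $\alpha\operatorname{diam}K$. We can therefore choose $\alpha$, of order $\varepsilon^2/N$, so that $|p_i-u_i|\le\varepsilon^2/4$.

Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, and put

$$p_i'=\big((1-\varepsilon)h(u_i),\ \tfrac14\varepsilon^2e_i,\ 0\big)\in\mathbb R^m .$$

These points are affinely independent. For $i\ne j$,

$$|p_i'-p_j'|\le(1-\varepsilon)|u_i-u_j|+\tfrac12\varepsilon^2\le|u_i-u_j|-\tfrac12\varepsilon^2\le|p_i-p_j| .$$

Apply Lemma 4 and keep the first $t$ coordinates. By Lemma 3, the whole construction is a map $F\in\mathcal R$ with $F(u_i)=(1-\varepsilon)h(u_i)$. Both $F$ and $h$ are nonexpansive, and every point of $K$ is within $\varepsilon$ of some $u_i$. Hence $\sup_K|F-h|\le\varepsilon(2+\sup_K|h|)$. ∎

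We still have to convert an input of rate $x\in[0,1]$ to the form (8). The factor two arises at this step.

**Lemma 6:** For each $M\ge1$ there is a chain of $M$ neurons, stable for $x\in[0,1]$, whose output rate is

$$c-\sqrt c\,\big(\gamma_M\sqrt x+o(1)\big)$$

uniformly in $x$ as $c\to\infty$. Here $\gamma_M>0$ and $2-(1+\log M)/M\le\gamma_M^2\le2$.

*Proof:* Connect the neurons as follows.

- Every neuron has firing rate $c$.
- A background train of rate $c$ excites neuron $1$. Neuron $k$ excites neuron $k+1$, and neuron $M$ supplies the output.
- Each input spike clears one neuron, chosen uniformly. Each neuron is also cleared by a background train of rate $1/c$.

Thus $\rho=x/M+1/c$ for every neuron. With $\theta_0=0$, equation (9) reads

$$\theta_k-\rho/\theta_k=\theta_{k-1}-\rho/\sqrt c .$$

By the quadratic formula and induction, $\theta_k\to b_k\sqrt{x/M}$ uniformly on $[0,1]$, where $b_0=0$ and $b_k>0$ solves $b_k-1/b_k=b_{k-1}$. Squaring this relation gives

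$$b_k^2=b_{k-1}^2+2-b_k^{-2}.$$

Since $b_k\ge1$, we get $b_k^2\ge k$, and then $2M-\sum_{k\le M}1/k\le b_M^2\le2M$. The output rate is $c-\sqrt c\,\theta_M$, so we may take $\gamma_M=b_M/\sqrt M$. ∎

We can now prove the main results. The first identifies exactly what these networks can do with weakly modulated rates.

**Theorem 3:** Let $K\subset\mathbb R^s$ be compact and $h:K\to\mathbb R^t$. The following are equivalent.

1. The map $h$ is nonexpansive.
2. There are positive numbers $\delta_k\to0$ and networks, stable for the input rates $1+\delta_ku$ with $u\in K$, whose output rates are $1+\delta_kh_k(u)$ with $h_k\to h$ uniformly on $K$.

When these conditions hold, the networks can be chosen feedforward.

*Proof:* Assume 1). Lemmas 5 and 1 give feedforward networks and numbers $c_k\to\infty$ such that the rates $c_k+\sqrt{c_k}\,u$ are turned into $c_k+\sqrt{c_k}\,h_k(u)$, with $h_k\to h$ uniformly. Dividing all rates by $c_k$ leaves the solution of (1) unchanged. This gives 2) with $\delta_k=c_k^{-1/2}$.

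Conversely, $D(1+\delta u\,\|\,1+\delta u')=\frac12\delta^2|u-u'|^2+O(\delta^3)$ for bounded $u$ and $u'$. Insert this on both sides of (6), divide by $\delta_k^2$, and pass to the limit. ∎

**Theorem 4:** Let $X\subset[0,1]^s$ be compact and let $g:X\to\mathbb R^t$ be continuous.

(a) If $B(g)<\infty$, then for every $\varepsilon>0$ there is a feedforward network, stable on $X$ and with one output line per coordinate, whose error is at most $\varepsilon$ and whose noise is at most $2B(g)+\varepsilon$.

(b) If $X=[0,1]^s$, then

$$B(g)\le v(g)\le2B(g). \tag{15}$$

In particular, arbitrarily accurate approximation with bounded noise is possible if and only if $g$ is a Lipschitz function of $\sqrt x$.

(c) Both constants in (15) are attained, the lower by $g(x)=x_1$ and the upper by $g(x)=\sqrt{x_1}$.

*Proof:* (a) Put $L=2\sqrt{B(g)}$. If $L=0$, then $g$ is constant and zero weights suffice. Otherwise choose $M$ so that $\gamma=\gamma_M$ satisfies $L^2/\gamma^2\le2B(g)+\varepsilon/2$. On $K=\{-\gamma\sqrt x:x\in X\}$ define

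$$h(-\gamma\sqrt x)=\frac\gamma L\,g(x).$$

By (5), $h$ is nonexpansive. Lemma 5 gives a finite composition $F$ of elementary maps with $\sup_K|F-h|\le\gamma\varepsilon/(2L)$.

Pass each input through its own chain from Lemma 6. Feed the $s$ resulting lines to the network of Lemma 1 for $F$. As $c\to\infty$, the output rates are

$$y(x)=c+\sqrt c\,\big(F(-\gamma\sqrt x)+o(1)\big)$$

uniformly on $X$. Choose the read-out with mean $f_j=L(y_j-c)/(\gamma\sqrt c)$. Its error is at most $\varepsilon/2+o(1)$, and

$$v_j(x)=\frac{L^2}{\gamma^2c}\,y_j(x)=\frac{L^2}{\gamma^2}+o(1).$$

A large enough $c$ gives the assertion.

(b) The upper bound follows from (a). For the lower bound, suppose that $v(g)<\infty$. At an interior point $x$ of the cube,

$$D(z\|x)=(2+o(1))\,|\sqrt z-\sqrt x|^2\qquad\text{as }z\to x.$$

By Theorem 2, the pointwise Lipschitz constant of $g$ as a function of $\sqrt x$ is at most $2\sqrt{v(g)}$ throughout the open cube. By convexity of the cube and continuity of $g$, this is a global Lipschitz bound on the closed cube. Thus $B(g)\le v(g)$.

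(c) For $g(x)=x_1$ we have $B(g)=1$, and sending the first input directly to the output gives noise $1$. For $g(x)=\sqrt{x_1}$ we have $B(g)=1/4$. Take $z=0$ and $x=(1,0,\dots,0)$, so that $D(z\|x)=1$. Theorem 2 gives $v(g)\ge1/2$. ∎

**Corollary 1:** Every nonconstant function $g:\{0,1\}^s\to\{0,1\}$ has $v(g)=1/2$.

*Proof:* Distinct points of $\{0,1\}^s$ satisfy $|\sqrt z-\sqrt x|\ge1$. Hence $B(g)\le1/4$, and Theorem 4(a) gives $v(g)\le1/2$. There are two points $z\le x$ that differ in one coordinate and have $g(z)\ne g(x)$. For them $D(z\|x)=1$, so Theorem 2 gives $v(g)\ge1/2$. ∎

### A. The Number of Neurons

**Proposition 1:** For fixed $g$, the network of Theorem 4(a) can be chosen with a number of neurons polynomial in $1/\varepsilon$.

*Proof:* Call a quantity polynomial if it is at most $C\varepsilon^{-C}$, where $C$ depends only on $g$. The length $M$ in Lemma 6 is polynomial. Since $1\le\gamma\le\sqrt2$, the set $K$ and the map $h$ are bounded independently of $\varepsilon$. In Lemma 5, $N=O(\varepsilon^{-s})$, so $m$ is polynomial.

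With positive probability, a random direction $e$ makes all the gaps $a_{i+1}-a_i$ at least a constant multiple of $\varepsilon/N^2$. By piecewise linear interpolation, the indicator of each point $p_i$ is then an affine combination of the coordinates (14) with polynomial coefficients. The Gram matrix (13) of the $p_i$ therefore has an inverse of polynomial norm. The same holds for the $p_i'$, and hence along the segment between the two matrices. So Lemma 4 needs polynomially many folds and reflections. All the points and hyperplanes involved stay within polynomial distance of the origin.

All the maps are nonexpansive, so errors at most add under composition. It is thus enough to carry out each step with inverse polynomial accuracy at the $N$ points. The sweeps in Lemmas 2 and 3 converge at the rate (11). The iterations in Lemma 2 converge geometrically, with ratio at most $1-1/(2\sqrt{m'})$ in dimension $m'$. These constructions are nested to a fixed depth, so the number of elementary maps is polynomial. Each uses $O(m)$ neurons, and the choice of $c$ does not affect the count. ∎

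### B. Networks Without Triggers

Finally we show that no constant can take the place of 2 in (15) when triggers are excluded. Let $s$ be a power of two, and let $H$ be an orthogonal $s\times s$ matrix with entries $\pm s^{-1/2}$. The map $g(x)=H\sqrt x$ on $[0,1]^s$ has $B(g)=1/4$, so $v(g)\le1/2$.

**Theorem 5:** If stable networks without triggers approximate $g(x)=H\sqrt x$ arbitrarily well with noise at most $v$, then $v\ge s/4=sB(g)$. Clearing and feedback are allowed.

*Proof:* Fix such a network with error at most $\varepsilon<1/(4\sqrt s)$, and use the coordinates $\xi=\sqrt x$. The unique solution of (1) is a semialgebraic function of $\xi$. It is therefore continuously differentiable on an open set of full measure, and we work at a point of this set.

For a nonnegative differentiable function $w$, put $J(w)=\|\nabla w\|_1^2/w$. Where $w=0$ the gradient also vanishes, and we put $J(w)=0$. Then $J(pw)=pJ(w)$ for constants $p\ge0$, and $J(w+w')\le J(w)+J(w')$ by Cauchy–Schwarz. Each input has $J(\xi_i^2)=4$, and each background train has $J=0$.

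Consider a neuron with $rq>0$, and put $S=r+\lambda^-+\rho/(1-q)^2$. Differentiating (1) gives

$$S\,\nabla q=\nabla\lambda^+-q\,\nabla\lambda^--\frac q{1-q}\nabla\rho .$$

Equation (1) also gives

$$\lambda^++q^2\lambda^-+\frac{q^2\rho}{(1-q)^2}=q(S+q\lambda^-).$$

By Cauchy–Schwarz and the inequality $r(S+q\lambda^-)\le S^2$,

$$J(rq)\le J(\lambda^+)+J(\lambda^-)+J(\rho). \tag{16}$$

This holds trivially when $rq=0$.

In the absence of triggers, the rates $\lambda_i^\pm$, $\rho_i$ and $y_l$ are obtained by splitting the source rates in fixed proportions and adding. Summing (16) over the neurons therefore gives

$$\sum_iJ(r_iq_i)+\sum_lJ(y_l)\le\sum_iJ(r_iq_i)+4s .$$

Hence $\sum_lJ(y_l)\le4s$. Cauchy–Schwarz applied to (4) now yields

$$\sum_{j=1}^s\|\nabla f_j\|_1^2\le4sv \tag{17}$$

almost everywhere.

By (7), $f$ is Lipschitz on the cube $\xi\in[1/2,1]^s$. The average of $\partial f_j/\partial\xi_i$ over this cube is determined by the values of $f_j$ on two opposite faces, so it lies within $4\varepsilon$ of $H_{ji}$. Averaging (17) and using convexity gives $s^3(s^{-1/2}-4\varepsilon)^2\le4sv$. Let $\varepsilon\to0$. ∎

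## IV. CONCLUSIONS

We have shown that accuracy need not be paid for with noise in the GNN with triggers and clearing. Every Lipschitz function can be approximated arbitrarily well by a finite feedforward network, with the usual geometric product form, whose stationary spike counts come within a factor $2+\varepsilon$ of the worst-case Cramér–Rao bound. Neither feedback nor additional neurons can reduce this universal factor. It is incurred only when low-rate inputs are converted to modulations of a high rate. After that conversion, any nonexpansive computation can be carried out with arbitrarily small loss. Without triggers no such universal factor exists.

Several questions remain. We have not determined where $v(g)$ lies in the interval (15) for a general function, nor whether clearing can be dispensed with. The polynomial in Proposition 1 has not been optimized. It would also be valuable to know how small the background rates and the settling time can be made while the noise stays near its limit.
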